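# On Throughput Optimization without Tuning in Large-Scale Markovian Batch-Processing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study closed networks in which $n$ jobs are processed in batches of bounded size by pools of parallel servers. Batch service times are exponential, and larger batches take longer in total but less time per job. The usual way to maximize throughput is to measure the speedup and the load and then solve for the batch size. We show that both steps can be dropped. Let a free server in a pool of $m$ servers take a fraction of about $1/\sqrt m$ of the waiting jobs. This rule has no memory and uses no information about rates, routing or population. In every such network with irreducible Markov routing, and from every initial state, its throughput over a horizon $T$ is at most $O(\sqrt n+n/T)$ below that of the best fixed batch sizes. If the job rate of a server is concave in the batch size, the same holds against all non-anticipating policies. The proof rests on an approximate convex-order inequality between the output and input rates of a station. For several job types sharing one pool, a variant of the rule is asymptotically at least as good as the best common batch size. For one open station with concave job rate, we also give a guarantee under arbitrarily varying subcritical load.

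## 1 Introduction

Serving jobs in batches spreads a fixed overhead over many jobs. Small batches waste server time on overhead, while large batches hold jobs for longer and can leave servers without work. Where the balance lies depends on the hardware, the workload and the number of clients.

Kar et al. [1] studied this tradeoff for $n$ clients that generate jobs at rate $\lambda$ and $m$ servers that complete batches of size $k$ at rate $\mu(k)$. They reduced the search for the best fixed batch size in a large system to one equation, which can be written as
$$k\mu(k)=\lambda(n/m-k).$$
To use it, one must first measure $\lambda$ and fit $\mu$, and do so again whenever the workload changes. The equation also leaves open how much a dynamic policy could gain, and how several batching stages should be coordinated.

We address these questions with a single rule. Let $K$ be the largest admissible batch size. A free server that sees $Q$ waiting jobs takes
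$$\min\{K,\lceil Q/L\rceil\}\ \text{ of them},\qquad L=\lceil\sqrt m\,\rceil. \tag{1}$$
We call this the *square-root rule*. Throughout, service times are exponential, $\mu(k)$ is strictly decreasing, and the job rate $k\mu(k)$ is strictly increasing for $k\le K$. The constants in our bounds depend on the rates, the routing and $K$.

Our main contribution is Theorem 1. Let every station of a closed network with irreducible Markov routing apply (1) to its own queue. From any initial state, the throughput over $[0,T]$ is then at most $O(\sqrt n+n/T)$ below that of the best fixed batch sizes. For concave job rates, the comparison extends to all non-anticipating policies, including centralized ones that know every parameter. When the pools grow in proportion to $n$, the relative loss is $O(n^{-1/2}+T^{-1})$. The time needed to reach a given accuracy therefore does not grow with the system.

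Three further results complete the picture.

- **Shared servers.** When several job types share one pool, we add a memoryless rule for moving servers between types. Asymptotically, it is at least as good as the best common batch size under any priority scheme. It is optimal among all policies if the job rates are concave and proportional across types (Theorem 2).
- **The system of [1].** The rule selects the two integers around the root of the equation above. It beats every fixed size by a constant factor when the root is a non-integer in $(1,K)$. For concave job rates, no policy can in general come closer than order $\sqrt n$ to the mean-field optimum (Theorem 3).
- **Varying load.** Consider one open, initially empty station with concave job rate and load bounded away from capacity. Its mean population exceeds the time average of the instantaneous mean-field optimum by at most $O(\sqrt m)$, however fast the load varies (Theorem 4).

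The difficulty is that a server keeps its batch until it finishes. The sizes in service thus reflect past queue lengths, and they feed back through the network into future ones. Such delayed feedback could sustain oscillations. We exclude them by showing that, for every level $\theta$, a station's output rate exceeds $\theta$ by no more on average than its input rate does, up to a small error. Dispersed batch sizes make this inequality strict. In a closed network the inequalities must balance, so there is almost no dispersion.

Sect. 2 reviews earlier work and Sect. 3 defines the model. Sect. 4 proves the main theorem. Sect. 5 treats several job types, Sect. 6 evaluates the rule analytically, and Sect. 7 concludes.

## 2 Related Work

We discuss open systems, closed systems, rules used in practice, and the origins of our tools.

For open systems, Deb and Serfozo [2] proved that a threshold policy is optimal for one batch server whose service time does not depend on the batch size. Zeng and Xia [3] and Dimitriou and van Leeuwaarden [4] optimize thresholds for a single server with known parameters. Inoue [5] analyzes a single server that always takes all waiting jobs. In many-server models with concave performance functions, optimal allocations concentrated on two adjacent integers are known for load balancing [6] and for moldable jobs [7].

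For closed systems, the classical results concern product forms, without batching [8] and with it [9]. The closest work is [1], from which we take the model, the objective and a strict form of the monotonicity assumptions. It identifies the limiting throughput for fixed batch sizes and one service stage. Mandarapu and Kunkunuru [10] argue that tuning is usually unnecessary for closed-loop group commit. They report that, on a single device, flushing as soon as the device is free nearly matches the best timer. We know of no earlier proof that a batching rule which ignores both load and speedup is asymptotically optimal with many servers.

In practice, SharedDB [11] batches all waiting queries and OLTPShare [12] uses a timer. Dividing the backlog by a constant is not a new idea. Guided self-scheduling [13] gives a free processor a fraction $1/m$ of the remaining loop iterations. The gLLM system [14] schedules a tunable fraction of the waiting tokens, clipped to a range, which is the form of (1). Our contribution is the scale $\sqrt m$ and the optimality theory.

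We use drift inequalities to prove a state-space collapse, in the spirit of [15]. The test functions $(\cdot-\theta)^+$ are modelled on Kruzhkov's entropies for conservation laws [16]. The benchmark in Theorem 4 is a pointwise stationary approximation [17]. Rolski [18] proved an upper bound of this kind for a single-server queue without batching.

## 3 Queueing Model and Optimization Goal

A closed network of stations $j=0,\dots,d$ holds $n$ jobs. Station $j$ has one queue and $m_j$ servers, where $1\le m_j\le n$. A server processes one batch at a time, and a batch of size $k\le K_j$ completes at rate $\mu_j(k)$. As in the mean-field model of [1], forming a batch takes no time.

Each job of a batch completed at $j$ independently moves to station $l$ with probability $P_{jl}$, where it is batched anew. The matrix $P$ is irreducible. We let $v$ be the solution of $vP=v$ with $v_0=1$.

The *client–server system* of [1] has $d=1$ and $P_{01}=P_{10}=1$. Station $0$ represents the clients, with $m_0=n$, $K_0=1$ and $\mu_0(1)=\lambda$. Several stations of this kind model phase-type think times.

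Write $f_j(k)=k\mu_j(k)$ for the job rate of a server, with $f_j(0)=0$. We always assume

**(M)** $\mu_j(1)>\dots>\mu_j(K_j)>0$ and $f_j(1)<\dots<f_j(K_j)$.

Where stated, we also assume

**(C)** $f_j$ is concave on $\{0,\dots,K_j\}$.

Both hold for the mean service times $1/\mu(k)$ considered in [1], in the following ranges: $ak+b$ with $a,b>0$; $ak^b$ with $a>0$ and $0<b<1$; and $a\log k+b$ with $b\ge2a>0$.

We extend $f_j$ to $[0,K_j]$ by linear interpolation and keep it constant beyond $K_j$. Checking integer points and interpolating, (M) gives
$$f_j(\kappa)\ge\kappa\,\mu_j(k)\qquad\text{for }0\le\kappa\le k,\quad k\in\{1,\dots,K_j\}. \tag{2}$$

A *policy* decides which batches are in service. It may use the parameters and the whole history, leave servers idle, and interrupt and regroup batches. It cannot see future completions or routing choices.

Under the square-root rule, station $j$ applies (1) with $K_j$ and $L_j=\lceil\sqrt{m_j}\rceil$. At a completion, the server first takes its next batch, and the finished jobs are then routed one at a time. A job that finds an idle server starts at once, alone. The initial state is arbitrary, and at time $0$ the rule is applied to each idle server in turn. Hence a queue is nonempty only when all its servers are busy.

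Let $N_j$ be the number of jobs at station $j$. Its *output rate* $D_j$ is the sum of $f_j(k)$ over the batches in service, and its *input rate* is $A_j=\sum_iD_iP_{ij}$. For a process $X$, put
$$\langle X\rangle=\frac1T\,\mathbb E\int_0^TX(t)\,dt .$$
The goal is to maximize the throughput $\Theta_T=\langle D_0\rangle$.

We write $\mathcal GV$ for the drift of a function $V$ of the state, that is, the sum over events of rate times increment. Dynkin's formula reads
$$\langle\mathcal GV\rangle=\big(\mathbb EV(T)-\mathbb EV(0)\big)/T. \tag{3}$$
Constants $C$, and those implied by $O(\cdot)$, depend only on $P$, the $K_j$ and the $\mu_j$. They may change from line to line.

## 4 Mean-field Optimum and the Square-Root Rule

If $x$ jobs are spread as evenly as possible over the servers of station $j$, its output rate is $F_j(x)=m_jf_j(x/m_j)$. This function is nondecreasing and Lipschitz, uniformly in $m_j$. Define the mean-field optimum
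$$\theta^*=\max\Big\{\min_j F_j(x_j)/v_j\ :\ x\in\mathbb R_+^{d+1},\ \sum_jx_j=n\Big\}, \tag{4}$$
and let $x^*$ be a maximizer. If $m_j=\alpha_jn$ for fixed $\alpha_j$, then $\theta^*$ is proportional to $n$.

**Theorem 1.** *Assume (M). There is a constant $C$ such that the following hold for all $n$, all pool sizes, all $T>0$ and all initial states.*

*(i) Under the square-root rule, $\langle|D_j-F_j(N_j)|\rangle\le C(\sqrt n+n/T)$ for every $j$.*

*(ii) Under the square-root rule, $\Theta_T\ge\theta^*-C(\sqrt n+n/T)$.*

*(iii) Every policy under which all batches at station $j$ have one fixed size $k_j$ satisfies $\Theta_T\le\theta^*+Cn/T$. Under (C), every policy satisfies this bound.*

Part (i) says that each station performs almost as if its jobs were continuously redistributed over its servers, although the rule never interrupts a batch.

### 4.1 A Single Station

We drop the station index. The station has $m\ge0$ servers and applies (1) with an arbitrary integer $L\ge1$. Jobs arrive in groups of bounded size at total job rate $A$.

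Let $k_i\in\{0,\dots,K\}$ be the batch size at server $i$, where $0$ means idle. Let $S_c=\#\{i:k_i\ge c\}$, so that $S_0=m$ and $S_{K+1}=0$. Put $\Delta_c=f(c)-f(c-1)$. For $c\in\{0,\dots,K\}$, define
$$\sigma_c(q)=\min\{1,(q/L-c+1)^+\},\qquad V_c=\sum_i(k_i-c)^++\sum_{q=1}^Q\sigma_c(q).$$
Thus $0\le V_c\le N$, and $V_c$ counts, roughly, the jobs in excess of what batch size $c$ would hold. Define also
$$H_c^+=\sum_i\big(f(k_i)-f(c)\big)^+,\qquad H_c^-=\sum_i\big(f(c)-f(k_i)\big)^+,$$
$$I_c=\big[mf(c)-H_c^-,\ mf(c)+H_c^+\big],$$
$$W_c=\sigma_c(Q)\,(m-S_c)+\big(1-\sigma_c(Q)\big)S_{c+1}.$$
The quantity $W_c$ measures dispersion. It is large if many batches are smaller than $c$ and many are larger. Fix $\delta>0$ with $\mu(k)-\mu(k+1)\ge\delta$ for $1\le k<K$.

**Lemma 1.** *For every $c\in\{0,\dots,K\}$ and every real $\theta$,*
$$\mathcal GV_c\le\sigma_c(Q)\big(A-mf(c)\big)-H_c^+-\delta W_c+C\frac{A+m}L, \tag{5}$$
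$$\mathcal GV_c\le(A-\theta)^+-(D-\theta)^+-\delta W_c+\operatorname{dist}(\theta,I_c)+C\frac{A+m}L. \tag{6}$$

*Proof.* Write $\sigma=\sigma_c(Q)$. Events affecting the station occur at rate at most $A+\mu(1)m$. During one event $Q$ moves by $O(1)$, so $\sigma_c(Q)$ moves by $O(1/L)$.

Each arriving job raises $V_c$ by $\sigma+O(1/L)$. This includes a job that finds an idle server, since then the queue is empty and $(1-c)^+=\sigma_c(0)$.

A completion at server $i$ lowers $V_c$ by $(k_i-c)^+$. The server then takes $k=\min\{K,\lceil Q/L\rceil\}$ jobs, which changes $V_c$ by $(k-c)^+-k\sigma+O(1/L)$. If $k>c$, then $Q>cL$ and $\sigma=1$. If $k<c$, then $Q\le(c-1)L$ and $\sigma=0$. In these cases, and also when $k=c$,
$$(k-c)^+-k\sigma=-c\sigma .$$
Therefore
$$\mathcal GV_c=\sigma A-\sum_i\mu(k_i)\big[c\sigma+(k_i-c)^+\big]+O\big((A+m)/L\big),$$
where idle servers contribute zero to the sum.

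We claim that for every server,
$$\mu(k_i)\big[c\sigma+(k_i-c)^+\big]-\sigma f(c)-\big(f(k_i)-f(c)\big)^+\ \ge\ \delta\big[\sigma\mathbf 1_{\{k_i<c\}}+(1-\sigma)\mathbf 1_{\{k_i>c\}}\big].$$
If $c=0$, then $\sigma=1$ and both sides vanish. For $c\ge1$ there are three cases.

- If $k_i=0$, then $Q=0$ and $\sigma=0$, so both sides vanish.
- If $1\le k_i\le c$, the left side equals $\sigma c\,(\mu(k_i)-\mu(c))$.
- If $k_i>c$, the left side equals $(1-\sigma)c\,(\mu(c)-\mu(k_i))$.

The claim follows from (M), and summing it over $i$ gives (5).

For (6), put $t=\theta-mf(c)$. Then $\sigma(A-mf(c))\le(A-\theta)^++t^+$. Since $D-\theta=H_c^+-H_c^--t$,
$$t^++(D-\theta)^+=\max\{0,\ t,\ H_c^+-H_c^--t,\ H_c^+-H_c^-\}\le H_c^++\operatorname{dist}(\theta,I_c).$$
Substituting both bounds into (5) gives (6). ∎

The distance term always vanishes at the levels $\theta=mf(c)$. These levels differ between stations, so we also need the levels in between.

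**Lemma 2.** *For every $\theta\ge0$ there is a function $U_\theta$ of the queue length and the batches in service, with bounded jumps and $0\le U_\theta\le N$, such that*
$$\mathcal GU_\theta\le(A-\theta)^+-(D-\theta)^++C\Big(\frac{A+m}L+L\Big). \tag{7}$$
*If $U_\theta$ is constructed for $m$ servers and used at a station with $m'$ servers and the same $L$, then (7) holds with an additional term $C|m-m'|$.*

*Proof.* If $\theta\ge mf(K)$, then $D\le\theta$ and we take $U_\theta=0$. Otherwise write $\theta=mf(c)+\Delta_{c+1}s$ with $0\le c<K$ and $0\le s<m$.

Let $Z=V_c-V_{c+1}$. The function $\sigma_c-\sigma_{c+1}$ takes values in $[0,1]$ and vanishes outside $((c-1)L,(c+1)L)$. Hence
$$S_{c+1}\le Z\le S_{c+1}+2L .$$
Put $\rho(y)=\int_0^{y^+}\min\{1,z/L\}\,dz$ and $U_\theta=V_{c+1}+\rho(Z-s)$. Then $0\le U_\theta\le V_c\le N$. Since $\rho'$ is $1/L$-Lipschitz and $Z$ has bounded jumps,
$$\mathcal GU_\theta\le p\,\mathcal GV_c+(1-p)\,\mathcal GV_{c+1}+C(A+m)/L,\qquad p=\rho'(Z-s)\in[0,1].$$

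Let $u=mf(c)+\Delta_{c+1}S_{c+1}$. We have $H_c^+\ge\Delta_{c+1}S_{c+1}$ and $H_{c+1}^-\ge\Delta_{c+1}(m-S_{c+1})$, so
$$I_c\supseteq[mf(c),u],\qquad I_{c+1}\supseteq[u,mf(c+1)].$$
If $p>0$, then $s<S_{c+1}+2L$, and so $\operatorname{dist}(\theta,I_c)\le CL$. If $p<1$, then $s>S_{c+1}-L$, and so $\operatorname{dist}(\theta,I_{c+1})\le CL$. Applying (6) to $c$ and $c+1$ gives (7).

With $m'$ servers, the endpoints $mf(c)$, $u$ and $mf(c+1)$ move by at most $f(K)|m-m'|$. In the case $U_\theta=0$, we have $(D-\theta)^+\le f(K)|m-m'|$. This proves the last assertion. ∎

Averaging (7) by means of (3) gives the approximate convex-order inequality between output and input. The next lemma shows that small dispersion implies an almost even spread.

**Lemma 3.** *Let $w=\sum_{c=1}^KW_c$ and $\beta_c(x)=\min\{m,(x-(c-1)m)^+\}$. Then*
$$|S_c-\beta_c(N)|\le C(w+L)\quad(1\le c\le K),\qquad|D-F(N)|\le C(w+L).$$

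*Proof.* The second bound follows from the first, because $D=\sum_c\Delta_cS_c$ and $F(N)=\sum_c\Delta_c\beta_c(N)$.

Suppose $Q>KL$. Then $\sigma_K(Q)=1$, so $m-S_K\le w$. Hence $S_c\ge m-w$ for $1\le c\le K$, and $N\ge K(m-w)$. It follows that $\beta_c(N)\ge m-Kw$, and the bound holds.

Suppose $Q\le KL$. Let $l\ge1$ be the smallest index with $S_{l+1}\le w$. Then $m-S_{l-1}\le w$. This is trivial for $l=1$. For $l>1$ it follows from $S_l>w\ge W_{l-1}\ge\min\{m-S_{l-1},S_l\}$.

Thus $S_c\ge m-w$ for $c<l$ and $S_c\le w$ for $c>l$. With $x=(l-1)m+S_l$, this says that $|S_c-\beta_c(x)|\le w$ for $1\le c\le K$. Finally, $N=Q+\sum_{c\ge1}S_c$ gives $|N-x|\le KL+Kw$, and $\beta_c$ is 1-Lipschitz. ∎

### 4.2 Proof of Theorem 1

*Part (i).* Since $vP=v$, we have $A_j-v_j\theta=\sum_i(D_i-v_i\theta)P_{ij}$. Taking positive parts and summing over $j$ gives
$$\sum_j(A_j-v_j\theta)^+\le\sum_j(D_j-v_j\theta)^+\qquad\text{for every }\theta. \tag{8}$$

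Fix a station $j$ and a size $1\le c\le K_j$, and set $\theta=m_jf_j(c)/v_j$. Let $V$ be the sum of $V_c$ at station $j$ and of $U_{v_i\theta}$ at each station $i\ne j$. Then $0\le V\le n$, and $v_j\theta\in I_c$ at station $j$. Add (6) and (7) over the stations. By (8), the input and output terms have a nonpositive sum, so
$$\mathcal GV\le-\delta W_{j,c}+C\sum_i\Big(\frac{A_i+m_i}{L_i}+L_i\Big). \tag{9}$$
Since $\mathcal GN_i=A_i-D_i$, (3) gives $\langle A_i\rangle\le Cm_i+n/T$. Averaging (9) therefore yields
$$\langle W_{j,c}\rangle\le C(\sqrt n+n/T). \tag{10}$$
Lemma 3 now gives (i).

*Part (ii).* By irreducibility, $h\mapsto h(P-I)$ is a bijection from $\{h:h_0=0\}$ onto the vectors with sum zero. Let $h$ be the preimage of $(N_j-x_j^*)_j$. It has bounded jumps and size $O(n)$. The drift of $(N_j)_j$ is $(D_j)_j(P-I)$, so under any policy
$$\mathcal Gh_j=D_j-v_jD_0 . \tag{11}$$

Put $\eta_j=h_j/v_j$ and $\eta_{\min}=\min_j\eta_j$. Then
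$$N_j-x_j^*=\sum_iv_iP_{ij}\eta_i-v_j\eta_j\ge-v_j(\eta_j-\eta_{\min}).$$
Since $F_j$ is nondecreasing and Lipschitz, and $F_j(x_j^*)\ge v_j\theta^*$,
$$F_j(N_j)/v_j\ge\theta^*-C(\eta_j-\eta_{\min}). \tag{12}$$

Consider the smoothed minimum $Y=-\sqrt n\log\sum_je^{-\eta_j/\sqrt n}$, which is $O(n)$. Its second derivatives are $O(n^{-1/2})$. Its gradient is a probability vector $\pi$ with $\pi_j\le e^{-(\eta_j-\eta_{\min})/\sqrt n}$, so
$$\sum_j\pi_j(\eta_j-\eta_{\min})\le(d+1)\sqrt n .$$
The total event rate is $O(n)$. Taylor's formula, (11) and (12) give
$$\mathcal GY\ge\sum_j\pi_j\frac{D_j}{v_j}-D_0-C\sqrt n\ \ge\ \theta^*-D_0-C\sum_j|D_j-F_j(N_j)|-C\sqrt n .$$
Averaging and using (i) proves (ii).

*Part (iii).* Under (C), the function $F_j$ is concave, and Jensen's inequality over the servers gives $D_j\le F_j(N_j)$ for every policy. With a fixed size $k_j$,
$$D_j\le\min\{m_jf_j(k_j),\ \mu_j(k_j)N_j\}.$$
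The right side is concave in $N_j$, and by (2) it is at most $F_j(N_j)$.

In both cases, Jensen's inequality gives $\langle D_j\rangle\le F_j(\langle N_j\rangle)$. By (3) and (11), $\langle D_j\rangle=v_j\Theta_T+O(n/T)$. Since $x_j=\langle N_j\rangle$ is feasible in (4), the bound follows. ∎

The two error terms in (9) explain the choice of $L$. Queue fluctuations disturb the batch sizes at a cost of order $m/L$, while holding jobs in the queue costs order $L$. The two balance at $L=\sqrt m$.

## 5 The Multiple Job-Type Case

### 5.1 Queueing Model and Switching Rule

Job types with dedicated pools are covered by Theorem 1. We now let $r$ types share the servers of the client–server system, with $m=\alpha n$ and $0<\alpha\le1$. A new job has type $j$ with probability $p_j>0$, and a batch contains jobs of one type. Type $j$ has rates $\mu_j(1),\dots,\mu_j(K)$ satisfying (M). Constants in this section may also depend on $\alpha$.

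At any time, $m_j$ servers are assigned to type $j$. They apply (1) to the queue of that type, with $L=\lceil\sqrt m\rceil$. Let $N_j$ be the number of type-$j$ jobs at the service station, let $N=\sum_{j\ge1}N_j$, and let $N_0=n-N$. Define
$$q_j=N_j/N-m_j/m,$$
with $q_j=0$ if $N=0$. This is the type's share of the jobs minus its share of the servers.

A server may switch type whenever it completes a batch, and at the ticks of a unit-rate Poisson clock while it is idle. At such a moment, a server of type $i$ switches to type $j$ with probability $q_i^-q_j^+/L$. Here $q_i^-=(-q_i)^+$, and $q$ is evaluated just before the event. The server then applies (1) to the queue of its current type. This rule, too, uses no information about $\lambda$, $p$ or the $\mu_j$.

### 5.2 Mean-field Formulation

Let $\bar f(\kappa)=\big(\sum_jp_j/f_j(\kappa)\big)^{-1}$. This function is continuous and nondecreasing, with $\bar f(0+)=0$. Hence there is a unique $\kappa^\circ>0$ with
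$$\alpha\bar f(\kappa^\circ)=\lambda(1-\alpha\kappa^\circ)=:\theta^\circ .$$
Put $a_j^\circ=p_j\theta^\circ/f_j(\kappa^\circ)$, so that $\sum_ja_j^\circ=\alpha$.

**Theorem 2.** *Assume (M).*

*(i) Under the rule of Sect. 5.1, if $n\to\infty$ and $T/\sqrt n\to\infty$, then $\Theta_T/n\to\theta^\circ$ for arbitrary initial states.*

*(ii) Every policy that uses one fixed batch size for all types has $\limsup_{T\to\infty}\Theta_T\le n\theta^\circ$, whatever its priorities. The same bound holds for every policy if $f_j=s_jf$ for constants $s_j>0$ and a concave $f$.*

The first class in (ii) contains the preemptive and non-preemptive priority systems of [1] with a common batch size and instantaneous batching.

*Proof.* For (i), view the types as stations, with $P_{0j}=p_j$, $P_{j0}=1$ and $v_j=p_j$. The function $F_j(x)=m_jf_j(x/m_j)$, taken as $0$ when $m_j=0$, is Lipschitz in $(x,m_j)$. Switches occur at total rate $O(n/L)=O(\sqrt n)$. They therefore alter the drift of any function with bounded jumps by $O(\sqrt n)$.

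*Step 1: each type is evenly spread.* Divide $[0,T]$ into equal windows of length between $n^{1/4}$ and $2n^{1/4}$. Condition on the state at the start of a window, and let $m_i^0$ be the pool sizes at that time. Within the window, $\mathbb E|m_i-m_i^0|\le Cn^{3/4}$.

Construct $\theta$ and $V$ as in the proof of Theorem 1(i), using the $m_i^0$. By (6), (8) and the last assertion of Lemma 2,
$$\mathcal GV\le-\delta W_{j,c}+C\sqrt n+C\sum_i|m_i-m_i^0| .$$
Since $0\le V\le n$, the window average of $\mathbb EW_{j,c}$ is $O(n^{3/4})$. Lemma 3 then gives
$$\langle|D_j-F_j(N_j)|\rangle=O(n^{3/4}).$$

*Step 2: the flows balance.* Define
$$\Phi=\frac{\lambda N_0^2}2+\sum_{j\ge1}\frac1{p_j}\int_0^{N_j}F_j(x)\,dx,\qquad\Gamma=\sum_{j\ge1}p_j\Big(\frac{F_j(N_j)}{p_j}-\lambda N_0\Big)^2 .$$
Then $\Phi=O(n^2)$, and a switch changes $\Phi$ by $O(n)$. Since $\mathcal GN_j=p_j\lambda N_0-D_j$ for $j\ge1$, Taylor's formula gives
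$$\mathcal G\Phi\le-\Gamma+Cn\sum_{j\ge1}|D_j-F_j(N_j)|+Cn^{3/2}.$$
Hence $\langle\Gamma\rangle=o(n^2)$.

*Step 3: switches point the right way.* The scaled state $(x_j,a_j)_{j\ge1}=(N_j/n,m_j/n)_{j\ge1}$ lies in a compact set, on which $\Gamma/n^2$ is a continuous function. Call its zeros *balanced*. Put $\bar\kappa=\sum_jx_j/\alpha$ and $\theta=\lambda(1-\alpha\bar\kappa)$, and let $\kappa_j=x_j/a_j$ when $a_j>0$. At a balanced point,
$$a_jf_j(\kappa_j)=p_j\theta\quad\text{for all }j,$$
where the left side is read as $0$ if $a_j=0$. This forces $\bar\kappa>0$, so $q$ is continuous there. For $a_j>0$, the sign of $q_j$ is that of $\kappa_j-\bar\kappa$. There are three cases.

- **Case 1: $\theta<\theta^\circ$.** Then $\bar\kappa>\kappa^\circ$. If $a_j\ge a_j^\circ$, then $f_j(\kappa_j)<f_j(\kappa^\circ)$, so $\kappa_j<\kappa^\circ$ and $q_j<0$.
- **Case 2: $\theta>\theta^\circ$.** Then $\bar\kappa<\kappa^\circ$ and all $a_j>0$. If $a_j\le a_j^\circ$, then $f_j(\kappa_j)>f_j(\kappa^\circ)$, so $\kappa_j>\kappa^\circ$ and $q_j>0$.
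- **Case 3: $\theta=\theta^\circ$ and $a\ne a^\circ$.** Then $\bar\kappa=\kappa^\circ$ and all $a_j>0$. Some type has $a_j<a_j^\circ$ and thus $f_j(\kappa_j)>f_j(\kappa^\circ)$, which forces $\kappa^\circ<K$. By strict monotonicity, every $q_j$ has the sign of $a_j^\circ-a_j$.

Since $\sum_jq_j=0$, Cases 1 and 2 show that a balanced point with $a=a^\circ$ has $\theta=\theta^\circ$. Using also $\sum_j(a_j-a_j^\circ)=0$, the three cases give:

(★) At a balanced point with $a\ne a^\circ$, every pair $(i,j)$ with $q_i<0<q_j$ satisfies $a_i>a_i^\circ$ or $a_j<a_j^\circ$. At least one such pair satisfies both.

*Step 4: the allocation converges.* Let $\Psi=\sum_{j\ge1}(m_j-na_j^\circ)^+$. Switches from $i$ to $j$ occur at rate $\nu_im_iq_i^-q_j^+/L$, where the state-dependent factor $\nu_i$ lies between two positive constants. Such a switch changes $\Psi$ by at most
$$\mathbf 1\{m_j>na_j^\circ-1\}-\mathbf 1\{m_i\ge na_i^\circ+1\}.$$

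Fix $\epsilon>0$. We claim that there is $\gamma\in(0,1)$ such that, for large $n$,
$$\Psi\ge\epsilon n\ \text{ and }\ \Gamma\le\gamma n^2\quad\Longrightarrow\quad\mathcal G\Psi\le-\gamma n/L .$$
Otherwise, take counterexamples with $\gamma\to0$ and $n\to\infty$, along which the scaled state and $\nu$ converge. The limit is balanced and has $a\ne a^\circ$. By (★),
$$\limsup\frac Ln\,\mathcal G\Psi\le\sum_{i,j}\nu_ia_iq_i^-q_j^+\big(\mathbf 1\{a_j\ge a_j^\circ\}-\mathbf 1\{a_i>a_i^\circ\}\big)<0,$$
which is a contradiction.

For $\Xi=((\Psi-\epsilon n)^+)^2\le n^2$, the claim gives
$$\frac Ln\,\mathcal G\Xi\le-2\gamma(\Psi-\epsilon n)^++Cn\,\mathbf 1\{\Gamma>\gamma n^2\}+C .$$
Average this, and use Step 2 and $L/T\to0$. We obtain $\langle(\Psi-\epsilon n)^+\rangle=o(n)$. As $\epsilon$ was arbitrary, $\langle\Psi\rangle=o(n)$.

The continuous function $\Psi/n+\Gamma/n^2$ of the scaled state vanishes only where $\lambda N_0/n=\theta^\circ$, and its average tends to zero. By compactness, $\langle|\lambda N_0/n-\theta^\circ|\rangle\to0$. Since $D_0=\lambda N_0$, this proves (i).

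For (ii), take a sequence $T\to\infty$ along which $\Theta_T\to\Theta$. Flow balance gives $\langle D_j\rangle\to p_j\Theta$, and $\langle N\rangle\to n-\Theta/\lambda$. With a common size $k$, the mean number of busy servers tends to $\Theta/\bar f(k)$. Hence
$$\Theta\le\alpha n\bar f(k),\qquad\Theta\big(1/\lambda+k/\bar f(k)\big)\le n .$$
If $k\le\kappa^\circ$, the first inequality gives $\Theta\le n\theta^\circ$. If $k>\kappa^\circ$, the second does, because $k/\bar f(k)\ge\kappa^\circ/\bar f(\kappa^\circ)$ by (2).

If $f_j=s_jf$ with $f$ concave, then $\sum_jD_j/s_j\le mf(N/m)$ under every policy. With $\kappa=\lim\langle N\rangle/m$, Jensen's inequality gives $\Theta\le\alpha n\bar f(\kappa)$. Also $\Theta=\lambda n(1-\alpha\kappa)$. The first expression is nondecreasing in $\kappa$ and the second is decreasing, so $\Theta\le n\theta^\circ$. ∎

## 6 Evaluation

Our evaluation is analytical. We first return to the system of [1] and then let the load vary.

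### 6.1 The Client–Server System

For one job type, (4) gives $\theta^*=mf(\kappa^*)$, where $\kappa^*$ is the unique root of
$$f(\kappa)=\lambda(n/m-\kappa).$$
This is the equation of [1], with the job rate interpolated linearly. We keep $m/n=\alpha$ fixed. The following result is proved in Appendix A.

**Theorem 3.** *Assume (M), and let $\hat\kappa=\min\{\kappa^*,K\}$.*

*(i) Under the square-root rule, the mean number of servers with $k_i\notin\{\lfloor\hat\kappa\rfloor,\lceil\hat\kappa\rceil\}$, averaged over $[0,T]$, is $O(\sqrt n+n/T)$.*

*(ii) If $\kappa^*\in(1,K)$ is not an integer, there is $\gamma>0$, independent of $n$, such that every fixed batch size has long-run throughput at most $(1-\gamma)\theta^*$.*

*(iii) Assume also (C), and let $\kappa^*$ be an integer at which the slope of $f$ strictly drops. There is $\gamma>0$ such that, for large $n$, every policy has long-run throughput at most $\theta^*-\gamma\sqrt n$.*

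For an example of (ii), take $K=2$, $\lambda=\mu(1)=1$, $\mu(2)=3/4$ and $n=7m/3$. Both fixed sizes give throughput at most $m$. Here $\kappa^*=11/9$, and the square-root rule attains $10m/9-O(\sqrt m)$. Part (iii) shows that the term $\sqrt n$ in Theorem 1(ii) cannot be improved in general, by any policy.

### 6.2 Time-Varying Load

Consider one open station with $m$ servers, and let $F^{-1}:[0,mf(K)]\to[0,mK]$ be the inverse of $F$. Under (C), every policy satisfies $\langle D\rangle\le F(\langle N\rangle)$. A policy that sustains a constant rate $a$ therefore holds at least $F^{-1}(a)$ jobs on average.

For a varying rate $A(t)$, we use the benchmark $\langle F^{-1}(A)\rangle$. It describes a system that is at every instant in the optimal equilibrium for the current load. It is a lower bound in the long run for constant load, but not in general.

**Theorem 4.** *Assume (M) and (C). Let jobs arrive one at a time with intensity $A(t)\le(1-\epsilon)mf(K)$, where $\epsilon>0$. The intensity may depend on time and on the past in any way. If the station starts empty and uses the square-root rule, then for every $T>0$,*
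$$\langle N\rangle\le\langle F^{-1}(A)\rangle+C(\sqrt m+1/\epsilon).$$

*Proof.* Put $b_0=1/\Delta_1$ and $b_c=1/\Delta_{c+1}-1/\Delta_c$ for $1\le c<K$. These weights are nonnegative by (C). Comparing slopes shows that
$$F^{-1}(a)=\sum_{c<K}b_c\big(a-mf(c)\big)^+ .$$
The same identity with $m=1$ and $a=f(k_i)$, summed over the servers, gives $N-Q=\sum_{c<K}b_cH_c^+$.

The number of arrivals is dominated by a Poisson variable, so (3) applies. Since $V_c(0)=0\le V_c(T)$, inequality (5) yields
$$\langle H_c^+\rangle\le\langle(A-mf(c))^+\rangle+C\sqrt m .$$
Summing with the weights $b_c$ gives $\langle N-Q\rangle\le\langle F^{-1}(A)\rangle+C\sqrt m$.

It remains to bound $R=(Q-KL)^+$. When $R>0$, all servers are busy and each completion removes $K$ jobs from the queue. Then $\mathcal GQ\le A-Km\mu(K)\le-\epsilon mf(K)$. Hence in every state,
$$\mathcal G(R^2)\le-2\epsilon mf(K)R+Cm .$$
As $R(0)=0$, this gives $\langle R\rangle\le C/\epsilon$, and so $\langle Q\rangle\le KL+C/\epsilon$. ∎

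## 7 Conclusion

In large closed networks with exponential batch times and monotone speedups, the batch size need not be computed. A server that takes a fraction $1/\sqrt m$ of its queue does asymptotically at least as well as the best fixed size. With concave job rates, it does as well as any non-anticipating policy.

Our constants depend on $K$ and on the speedups, and we have not tested the rule on small systems. The proof of Lemma 1 uses exponential batch times in an essential way, and we make no claim for other distributions. For types that share servers and have non-proportional speedups, we have not shown that a memoryless rule can match the best type-dependent batch sizes.

## Appendix A: Proof of Theorem 3

Let $N$ and $D$ refer to the service station. Put $y=N-m\kappa^*$ and $\ell=F(N)-D$. Jobs arrive at rate $\lambda(n-N)=\theta^*-\lambda y$, so under any policy
$$\mathcal Gy=-\lambda y-\big(F(N)-\theta^*\big)+\ell . \tag{13}$$
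Here $y\,(F(N)-\theta^*)\ge0$ and $|F(N)-\theta^*|\le C|y|$. Let $\psi(y)=\sqrt{n+y^2}$. This function is convex, with $|\psi'|\le1$, $\psi''\le n^{-1/2}$ and $y\psi'(y)\ge|y|-\sqrt n$.

*Part (i).* By (13) and Taylor's formula,
$$\mathcal G\psi\le-\lambda|y|+|\ell|+C\sqrt n .$$
Theorem 1(i) then gives $\langle|y|\rangle\le C(\sqrt n+n/T)$. By Lemma 3 and (10), the same bound holds for $\langle|S_c-\beta_c(m\kappa^*)|\rangle$, for $1\le c\le K$.

The number of servers in question is $(m-S_{\lfloor\hat\kappa\rfloor})+S_{\lceil\hat\kappa\rceil+1}$. Among $1\le c\le K$, we have $\beta_c(m\kappa^*)=m$ for $c\le\lfloor\hat\kappa\rfloor$ and $\beta_c(m\kappa^*)=0$ for $c>\lceil\hat\kappa\rceil$. Together with $S_0=m$ and $S_{K+1}=0$, this proves (i).

*Part (ii).* With a fixed size $k$, we have $D\le\min\{mf(k),\mu(k)N\}$. As in [1], flow balance bounds the long-run throughput by
$$\min\Big\{mf(k),\ \frac{n\lambda\mu(k)}{\lambda+\mu(k)}\Big\}.$$
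If $k<\kappa^*$, the first term is less than $\theta^*$. If $k>\kappa^*$, write $\theta^*=n\lambda\bar\mu/(\lambda+\bar\mu)$ with $\bar\mu=f(\kappa^*)/\kappa^*$. The number $\bar\mu$ is a strict convex combination of $\mu(\lfloor\kappa^*\rfloor)$ and $\mu(\lceil\kappa^*\rceil)$. Hence $\bar\mu>\mu(k)$, and the second term is less than $\theta^*$. There are finitely many $k$, and all these quantities are proportional to $n$, which proves (ii).

*Part (iii).* Fix $n$ and a policy, and let $o(1)$ refer to $T\to\infty$. Put $b=\theta^*-\Theta_T=\lambda\langle y\rangle$. By (C), $\ell\ge0$. Since the slope of $f$ drops at $\kappa^*$, there are constants $s\ge0$ and $\gamma_0>0$ with
$$F(N)\le\theta^*+sy-\gamma_0|y| .$$
Flow balance gives $\langle D\rangle=\theta^*-b+o(1)$, and therefore
$$\gamma_0\langle|y|\rangle+\langle\ell\rangle\le(1+s/\lambda)\,b+o(1). \tag{14}$$

When $|y|\le\sqrt n$ and $n$ is large, arrivals occur at rate at least $\theta^*/2$. The Taylor remainder of $\psi$ at such an arrival is at least a constant times $n^{-1/2}$. All other remainders are nonnegative by convexity. By (13), for some constant $\gamma_1>0$,
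$$\mathcal G\psi\ge\gamma_1\sqrt n\,\mathbf 1\{|y|\le\sqrt n\}-C|y|-\ell\ \ge\ \gamma_1\sqrt n-(C+\gamma_1)|y|-\ell .$$
Averaging and using (14) gives $b\ge\gamma\sqrt n-o(1)$, with $\gamma>0$ independent of $n$ and of the policy. ∎
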